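\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts

\makeatletter
\let\proof\relax
\let\endproof\relax
\makeatother

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ld}{\mathcal{L}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\iu}{\mathrm{i}}

\title{\LARGE \bf
Consensus, Containment, and Oscillation in an Opinion--Action Coevolution Model with Bounded Confidence
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper studies the opinion--action coevolution model of Song et al., with states in $[0,1]$, a common confidence threshold $\epsilon>0$, and a common decision weight $\phi\in(0,1)$. The known convergence theorem for this model assumes that the strongly connected components of the interaction digraph stop changing. We remove this assumption and strengthen the conclusion. Every trajectory either reaches consensus exponentially fast, or enters in finite time the convex hull of at least two permanently frozen opinions. For three or more agents, all initial conditions lead to consensus if and only if $\epsilon\ge1/2$. If $\epsilon>\phi$, all states converge. We then show that the assumption is false in general: for every $\phi$, every $\epsilon\le\phi^2(1-\phi)/8$, and every sufficiently large population, an open set of initial conditions leads to periodic motion in which the components change forever. For $\phi\le1/4$, convergence fails in large populations whenever $\epsilon<\phi/(1+5\phi)$, even with fixed components. Hence the condition $\epsilon>\phi$ is asymptotically sharp as $\phi\to0$.
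\end{abstract}

\section{Introduction} \label{sec1}

Bounded-confidence models describe individuals who listen only to views close to their own; see \cite{survey} for a survey. The standard example is the Hegselmann--Krause (HK) model \cite{hk}. With a common confidence threshold it converges in finite time \cite{bht}, and it still converges when closed-minded agents are added \cite{cw}. For heterogeneous thresholds, partial convergence results were obtained in \cite{mb,suyu}. Recent counterexamples show that in this case the interaction digraph need not freeze \cite{how1} and that periodic orbits exist \cite{et}, as they do for heterogeneous influence bounds \cite{how2}. Oscillations also occur when the threshold depends on the agent's opinion \cite{luo}.

Another line of work separates private opinions from public behavior \cite{ye}. In the opinion--action coevolution model of Song, Cvetkovic, and Su \cite{model}, an agent averages its opinion with the actions lying within distance $\epsilon$ of it. Its next action gives weight $\phi$ to its opinion and weight $1-\phi$ to the average action. The closest work to ours is that of Song, Fontan, Su, Hendrickx, Cvetkovic, and Johansson \cite{source}, which is the only convergence analysis of this model known to us. Their main result \cite[Theorem~3]{source} assumes that the strongly connected components of the interaction digraph are eventually constant. It concludes that the agents either reach consensus or approach the convex hull of some stationary leaders. A proof of the assumption is left open \cite[Remark~4]{source}, as is the parameter threshold between the two outcomes. The theorem also does not say whether the states inside the hull converge. The counterexamples cited above do not decide these questions, since here all agents share one constant threshold.

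In this work, we address these questions for $\phi\in(0,1)$, $\epsilon>0$, and states in $[0,1]$. First, we prove the consensus--containment alternative with no assumption on the digraph (Theorem~\ref{thm:main}). Consensus comes with an exponential rate. Containment occurs in finite time, and all actions and non-leader opinions approach an explicit interval strictly inside the hull. Second, we show that all states converge if $\epsilon>\phi$, and that for three or more agents consensus is guaranteed exactly when $\epsilon\ge1/2$ (Corollary~\ref{cor:thr}). Third, we prove that the assumption of \cite{source} can fail, and that it does not imply convergence of the states when it holds (Theorem~\ref{thm:osc}). Both phenomena occur on open sets of initial conditions whenever $\epsilon\le\phi^2(1-\phi)/8$ and the population is sufficiently large. Finally, for $\phi\le1/4$ we extend the second phenomenon to all $\epsilon<\phi/(1+5\phi)$. Thus the threshold above which convergence holds for all population sizes is $\phi+O(\phi^2)$ as $\phi\to0$.

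Section~\ref{sec2} collects preliminaries, and Section~\ref{sec3} describes the model. Section~\ref{sec4} proves the convergence results, Section~\ref{sec5} constructs the oscillating examples, and Section~\ref{sec6} concludes.

\section{Preliminaries} \label{sec2}

\textit{Notations:} We write $\|\cdot\|$ for the maximum norm and the induced matrix norm, and $\iu$ for the imaginary unit. For an interval $I$, its length is $|I|$; for a finite set, $|\cdot|$ is the cardinality. Sums and scalar multiples of intervals are taken pointwise.

\subsection{Matrices and Graphs}

A nonnegative matrix is row-stochastic if all its row sums equal one. The digraph $\mathcal G(P)$ of a nonnegative square matrix $P$ has an edge from $j$ to $i$ whenever $[P]_{ij}>0$. Its strongly connected components (SCCs) are the maximal sets of mutually reachable nodes.

\subsection{Averaging Recursions}

We use the following elementary fact several times.

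\begin{lem} \label{lem:limsup}
Let $\xi(t+1)=\beta(t)\xi(t)+(1-\beta(t))\alpha(t)$, where $\alpha$ is bounded, $\beta(t)\in[0,1]$, and $\liminf_t\beta(t)<1$. Then $\limsup_t\xi(t)\le\limsup_t\alpha(t)$.
\end{lem}

\begin{proof}
Let $c>\limsup_t\alpha(t)$. For large $t$, the quantity $\max\{\xi(t)-c,0\}$ is multiplied by at most $\beta(t)$ in step $t$. It therefore tends to zero.
\end{proof}

\section{Problem Statement} \label{sec3}

In this section, we recall the model and reduce it to a system with $n+1$ states.

\subsection{Model Description}

Let $\V=\{1,\dots,n\}$ with $n\ge2$. Agent $i$ has an opinion $x_i(t)$ and an action $y_i(t)$, with arbitrary initial values in $[0,1]$. Their averages over $\V$ are $x_\avg(t)$ and $y_\avg(t)$. With $\psi:=1-\phi$, the model of \cite{model,source} is
\begin{align}
\N_i(t)&=\{j\in\V\setminus\{i\} : |x_i(t)-y_j(t)|\le\epsilon\}, \label{eq:N}\\
x_i(t+1)&=\frac{x_i(t)+\sum_{j\in\N_i(t)}y_j(t)}{|\N_i(t)|+1}, \label{eq:x}\\
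y_i(t+1)&=\phi\,x_i(t+1)+\psi\,y_\avg(t), \label{eq:y}
\end{align}
for $t\ge0$. Throughout, $\phi\in(0,1)$ and $\epsilon\in(0,1]$. The cases $\phi\in\{0,1\}$ are covered in \cite{source}, and for $\epsilon=0$ no opinion moves.

Let $\Theta(t)=\{i:\N_i(t)=\emptyset\}$ be the set of isolated agents. Along a given trajectory, we call $i$ a \emph{leader} if $i\in\Theta(t)$ for all large $t$, and a \emph{follower} otherwise. The set of leaders is $\Ld$. The opinion of a leader is eventually equal to a constant $x_i^\ast$. Note that a follower may be isolated infinitely often.

\subsection{State-Space Representation}

In \cite{source}, the vector $(\mathbf x(t),\mathbf y(t-1))$ is updated by a $2n\times2n$ matrix $P(t)$ determined by the neighbor sets. By \cite[Theorem~2]{source} and its proof, the SCCs of $\mathcal G(P(t))$ are the single opinion nodes $i\in\Theta(t)$ and one component containing all other nodes. Hence $\mathcal G(P(t))$ is strongly connected if and only if $\Theta(t)=\emptyset$, and the hypothesis of \cite[Theorem~3]{source} reads
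\begin{equation}
\Theta(t)\text{ is constant for all large }t. \tag{S}\label{eq:S}
\end{equation}

We work with a smaller state. For $t\ge1$, put $m(t)=y_\avg(t-1)$. By \eqref{eq:y},
\begin{align}
y_i(t)&=\phi\,x_i(t)+\psi\,m(t), \label{eq:ym}\\
m(t+1)&=\phi\,x_\avg(t)+\psi\,m(t). \label{eq:m}
\end{align}
Substituting \eqref{eq:ym} into \eqref{eq:x}, we see that $\bv(t)=(\mathbf x(t),m(t))\in\mathbb R^{n+1}$ satisfies
\begin{equation} \label{eq:v}
\bv(t+1)=A(t)\bv(t),\qquad t\ge1,
\end{equation}
where $A(t)$ is row-stochastic and depends on the state only through the neighbor sets.

\section{Convergence Analysis} \label{sec4}

In this section, we first record how one step of \eqref{eq:v} acts on the range of the states. We then treat the two possible limits of this range separately.

\subsection{Properties of the State Matrix $A(t)$}

Let $I(t)=[a(t),b(t)]$ be the smallest interval containing all entries of $\bv(t)$. By \eqref{eq:ym}, all actions at time $t$ lie in
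\[
J(t):=\phi I(t)+\psi\,m(t)\subseteq I(t).
\]

\begin{lem} \label{lem:range}
For all $t\ge1$, $I(t+1)\subseteq I(t)$. If $\Theta(t)=\emptyset$, then $|I(t+1)|\le\frac{1+\phi}{2}|I(t)|$.
\end{lem}

\begin{proof}
The inclusion holds because $A(t)$ is row-stochastic. If $\N_i(t)\ne\emptyset$, then \eqref{eq:x} gives total weight at least $1/2$ to points of $J(t)$, so $x_i(t+1)\in\frac12I(t)+\frac12J(t)$. This interval contains $J(t)$, and hence also $m(t+1)=y_\avg(t)$. Its length is $\frac{1+\phi}{2}|I(t)|$.
\end{proof}

\begin{lem} \label{lem:full}
If $t\ge1$ and $\N_i(t)=\V\setminus\{i\}$, then
\[
x_i(t+1)-m(t+1)=\tfrac{\psi}{n}\big(x_i(t)-m(t)\big).
\]
\end{lem}

\begin{proof}
By \eqref{eq:x}, $x_i(t+1)=y_\avg(t)+(x_i(t)-y_i(t))/n$. Now use \eqref{eq:ym}.
\end{proof}

\subsection{Main Convergence Results}

By Lemma~\ref{lem:range}, the intervals $I(t)$ decrease to an interval $[a,b]$. Proposition~\ref{prop:cons} treats the case $a=b$, and Propositions~\ref{prop:cont} and~\ref{prop:conv} treat the case $a<b$.

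\begin{prop} \label{prop:cons}
If $a=b$, then $\N_i(t)=\V\setminus\{i\}$ for all $i$ and all large $t$, and every opinion and action equals $a+O((\psi/n)^t)$.
\end{prop}

\begin{proof}
Once $|I(t)|\le\epsilon$, all agents are neighbors of each other. Lemma~\ref{lem:full} then gives $x_i(t)-m(t)=O((\psi/n)^t)$ for all $i$, so $|I(t)|=O((\psi/n)^t)$. The interval $I(t)$ contains $a$ and all opinions and actions at time $t$.
\end{proof}

\begin{prop} \label{prop:cont}
If $a<b$, then $\Ld\neq\emptyset$, $a=\min_{i\in\Ld}x_i^\ast$, $b=\max_{i\in\Ld}x_i^\ast$, and $I(t)=[a,b]$ for all large $t$. Moreover, $b-a>\epsilon$, and $b-a>2\epsilon$ if $n\ge3$. Put
\[
\ell=\frac{|\Ld|}{n},\qquad
\bar x=\frac1{|\Ld|}\sum_{i\in\Ld}x_i^\ast,\qquad
\rho=\frac{\phi}{\phi+\psi\ell}<1 .
\]
Then the distance from each action and each follower's opinion to
\begin{equation} \label{eq:H}
H=\big[\bar x-\rho(\bar x-a),\ \bar x+\rho(b-\bar x)\big]
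\end{equation}
tends to zero.
\end{prop}

\begin{proof}
In \eqref{eq:m}, every entry of $\bv(t)$ has weight at least $\nu=\min\{\psi,\phi/n\}$. Hence $m(t+1)\le b(t)-\nu|I(t)|$, and
\[
M:=\limsup_t m(t)\le b-\nu(b-a)<b .
\]
By \eqref{eq:ym},
\begin{equation} \label{eq:Y}
Y:=\limsup_t\max_j y_j(t)\le\phi b+\psi M<b .
\end{equation}
Let $i$ be a follower. Apply Lemma~\ref{lem:limsup} to \eqref{eq:x}, with $\beta(t)=1/(|\N_i(t)|+1)$ and with $\alpha(t)$ the mean action of the neighbors of $i$ (any action, if there are none). Since $\beta(t)\le1/2$ infinitely often, we obtain $\limsup_t x_i(t)\le Y$.

Thus, for large $t$, both $m(t)$ and all followers' opinions are smaller than $b$. As $b(t)\ge b$, the value $b(t)$ must be the opinion of a leader. Leaders' opinions are eventually constant, so $b(t)=\max_{i\in\Ld}x_i^\ast=b$ for large $t$. The argument for $a$ is symmetric.

Fix one leader at $a$ and one at $b$. For large $t$ they are isolated while all actions lie in $[a,b]$, so $b-a>\epsilon$. If there is a third agent, its action is farther than $\epsilon$ from both endpoints, so $b-a>2\epsilon$.

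Finally, Lemma~\ref{lem:limsup} applied to \eqref{eq:m} gives $M\le\ell\bar x+(1-\ell)Y$. Together with \eqref{eq:Y}, this yields
\[
Y-\bar x\le\phi(b-\bar x)+\psi(1-\ell)(Y-\bar x),
\]
that is, $Y\le\bar x+\rho(b-\bar x)$. The lower bound is symmetric.
\end{proof}

\begin{prop} \label{prop:conv}
If $a<b$ and $\epsilon>\phi(b-a)$, then every follower $i$ has $\N_i(t)=\V\setminus\{i\}$ for all large $t$. All followers' opinions, and $m(t)$, converge exponentially to $\bar x$.
\end{prop}

\begin{proof}
We consider only times so large that all leaders are isolated and $I(t)=[a,b]$. Write $J(t)=[y^-(t),y^+(t)]$, put $\delta=\epsilon-\phi(b-a)>0$, and define
\[
W(t)=[y^-(t)-\delta,\ y^+(t)+\delta].
\]
An opinion in $W(t)$ is within $\epsilon$ of every action. Also,
\begin{align*}
\min W(t)&=m(t)-\phi\,(m(t)-a)-\delta,\\
\max W(t)&=m(t)+\phi\,(b-m(t))+\delta .
\end{align*}
By \eqref{eq:m}, we have $b-m(t+1)\ge\psi(b-m(t))$ and $m(t+1)-a\ge\psi(m(t)-a)$. Lemma~\ref{lem:full} therefore shows that $x_i(t)\in W(t)$ implies $x_i(t+1)\in W(t+1)$.

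Suppose that a follower $i$ never enters $W(t)$. By symmetry, assume that $x_i(t)>\max W(t)$ at some time $t$. Consider the $n$ numbers $x_i(t)$ and $y_j(t)$, $j\ne i$. Then $x_i(t+1)$ is the mean of the largest $|\N_i(t)|+1$ of them, so it is at least the mean of all of them. Since $x_i(t)>y_i(t)$, we get
\[
x_i(t+1)\ge y_\avg(t)=m(t+1)\in W(t+1).
\]
As $x_i(t+1)\notin W(t+1)$, it follows that $x_i(t+1)>\max W(t+1)$. By induction, the opinion of $i$ stays above $W$ forever. It then never increases, and it drops by at least $\delta/2$ whenever $i$ has a neighbor. This happens infinitely often, contradicting boundedness.

Hence every follower eventually stays in $W(t)$, and its value $x_i(t)-m(t)$ decays exponentially by Lemma~\ref{lem:full}. By \eqref{eq:m},
\begin{align*}
m(t+1)-\bar x={}&(1-\phi\ell)\big(m(t)-\bar x\big)\\
&+\frac\phi n\sum_{i\notin\Ld}\big(x_i(t)-m(t)\big),
\end{align*}
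so $m(t)\to\bar x$ exponentially.
\end{proof}

We can now state the main convergence result.

\begin{thm} \label{thm:main}
Let $n\ge2$, $\phi\in(0,1)$, and $\epsilon\in(0,1]$. For every initial condition in $[0,1]^{2n}$, the system \eqref{eq:N}--\eqref{eq:y} has exactly one of the following behaviors:
\begin{enumerate}
\item[(i)] Consensus: all agents are eventually neighbors of each other, and all opinions and actions converge to a common value with error $O\big(((1-\phi)/n)^t\big)$.
\item[(ii)] Containment: there are two leaders whose final opinions differ by more than $\epsilon$. After finitely many steps, all opinions and actions lie in the convex hull of the leaders' final opinions. All actions and all followers' opinions approach the interval $H$ in \eqref{eq:H}, which lies in the interior of this hull.
\end{enumerate}
Case (i) occurs if $\mathcal G(P(t))$ is strongly connected at $K$ instants $t\ge1$, consecutive or not, where $\big(\frac{1+\phi}2\big)^K\le\epsilon$.

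If $\epsilon>\phi$, then $P(t)$ is eventually constant and all opinions and actions converge exponentially. In case (ii), the followers then converge to the mean of the leaders' final opinions.
\end{thm}

\begin{proof}
The alternative follows from Propositions~\ref{prop:cons} and~\ref{prop:cont}, since $a<\bar x<b$ in the second case. With $K$ strongly connected instants, Lemma~\ref{lem:range} gives $b-a\le\epsilon$, which excludes (ii). The last part follows from Propositions~\ref{prop:cons} and~\ref{prop:conv}, equation \eqref{eq:ym}, and $b-a\le1$.
\end{proof}

\begin{cor} \label{cor:thr}
Let $n\ge3$ and $\phi\in(0,1)$. All initial conditions in $[0,1]^{2n}$ lead to consensus if and only if $\epsilon\ge1/2$.
\end{cor}

\begin{proof}
By Proposition~\ref{prop:cont}, case (ii) requires $2\epsilon<b-a\le1$. Conversely, let $\epsilon<1/2$, $\mathbf x=(0,1,\frac12,\dots,\frac12)$, and $y_i=\phi x_i+\psi/2$. The first two agents are isolated. The actions observed by any other agent are symmetric about $1/2$, and $y_\avg=1/2$. This state is an equilibrium without consensus.
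\end{proof}

\begin{rem}
\upshape For $\epsilon>0$, Theorem~\ref{thm:main} contains \cite[Theorem~3]{source}: under \eqref{eq:S}, the final value of $\Theta(t)$ is $\Ld$, which is empty exactly in case (i). The freezing of extreme opinions parallels the partial convergence theorem of Su and Yu \cite{suyu} for the heterogeneous HK model.
\end{rem}

\section{Oscillating Examples} \label{sec5}

In this section, we show that containment in Theorem~\ref{thm:main} cannot be replaced by convergence, and that \eqref{eq:S} can fail. The model is invariant under translation, and under a common scaling of the states and $\epsilon$. We therefore work on the real line with $\epsilon=1$, and rescale at the end.

The idea is to place many isolated agents so that their actions form a fine ladder at one edge of a follower's confidence interval. As the follower moves toward the ladder, it observes more rungs and is pulled further. The density of the rungs acts as a feedback gain that we are free to choose. As in harmonic balance, we select the gains so that a linear approximation has a sinusoidal solution. The gaps between the rungs then make the switching pattern insensitive to the approximation error.

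\subsection{From Approximate to Exact Periodic Solutions}

The next lemma is a periodic counterpart of the invariant neighborhoods of equilibria in \cite{mb}. The essential point is that its constant $C$ does not depend on $n$.

\begin{lem} \label{lem:shadow}
Let $\hat\bv(t)=(\hat{\mathbf x}(t),\hat m(t))$, $t\ge0$, be a $p$-periodic sequence. Compute $\hat y_i(t)$, $\hat\N_i(t)$, and $\hat A(t)$ from it as in \eqref{eq:ym}, \eqref{eq:N}, and \eqref{eq:v}, with $\epsilon=1$. Let $\hat\Ld$ be the set of agents with $\hat\N_i(t)=\emptyset$ for all $t$. Let $\ell,\eta>0$ and $C=6(p+1)/(\phi\psi\ell)$, and suppose that
\begin{enumerate}
\item[(i)] $|\hat\Ld|\ge\ell n$, and $\hat x_i$ is constant for each $i\in\hat\Ld$;
\item[(ii)] $\|\hat\bv(t+1)-\hat A(t)\hat\bv(t)\|\le\eta$ for all $t$;
\item[(iii)] $\big||\hat x_i(t)-\hat y_j(t)|-1\big|>2C\eta$ for all $t$ and $i\ne j$.
\end{enumerate}
Then every trajectory starting sufficiently close to $(\hat{\mathbf x}(0),\hat{\mathbf y}(0))\in\mathbb R^{2n}$ satisfies $\N_i(t)=\hat\N_i(t)$ and $\|\bv(t)-\hat\bv(t)\|\le C\eta$ for all $i$ and $t\ge1$, and converges to a $p$-periodic solution.
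\end{lem}

\begin{proof}
Let $B(t)$ be $\hat A(t)$ with the rows and columns in $\hat\Ld$ deleted, and put $\nu=\phi\psi\ell/2$. We claim that
\begin{equation} \label{eq:contr}
\|B(t_0+p)\cdots B(t_0)\|\le1-\nu\quad\text{for all }t_0 .
\end{equation}
Let $\mathbf q(t+1)=\hat A(t)\mathbf q(t)$, where $\mathbf q(t_0)$ is the indicator vector of $\hat\Ld$. The row sums of the product in \eqref{eq:contr} are one minus the corresponding entries of $\mathbf q(t_0+p+1)$. By \eqref{eq:m}, the $m$-entry of $\mathbf q(t)$ is at least $\phi\ell$ for $t>t_0$. An agent with a neighbor gives weight at least $\psi/2$ to $m$. Its entry is thus at least $\nu$ after any time $t>t_0$ at which it has a neighbor, and it is unchanged while the agent is isolated. Each agent outside $\hat\Ld$ has a neighbor at some time in $\{t_0+1,\dots,t_0+p\}$. This proves \eqref{eq:contr}.

By (ii) and (iii) at $t=0$, all initial conditions near $(\hat{\mathbf x}(0),\hat{\mathbf y}(0))$ give $\|\bv(1)-\hat\bv(1)\|\le2\eta$. Define $\tilde\bv(1)=\bv(1)$ and $\tilde\bv(t+1)=\hat A(t)\tilde\bv(t)$. On $\hat\Ld$, the entries of $\tilde\bv-\hat\bv$ are constant and at most $2\eta$ in absolute value. The vector $\mathbf e$ of the remaining entries therefore satisfies
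\[
\|\mathbf e(1)\|\le2\eta,\qquad \|\mathbf e(t+1)-B(t)\mathbf e(t)\|\le3\eta .
\]
Using $\|B(t)\|\le1$ and \eqref{eq:contr}, we obtain
\[
\|\tilde\bv(t)-\hat\bv(t)\|\le3\eta\sum_{j\ge0}(1-\nu)^{\lfloor j/(p+1)\rfloor}=C\eta .
\]
By (iii), every state within $C\eta$ of $\hat\bv(t)$ has the neighbor sets $\hat\N_i(t)$. Hence $\tilde\bv=\bv$ by induction.

Finally, $\bv(t+p)-\bv(t)$ vanishes on $\hat\Ld$, and its other entries evolve by $B(t)$. It decays exponentially by \eqref{eq:contr}, so $\bv$ converges to a $p$-periodic sequence. This sequence obeys the same linear recursion and stays within $C\eta$ of $\hat\bv$, so it is a solution of the model.
\end{proof}

\subsection{Templates}

A \emph{template} consists of a finite set $\K$ of classes, partitioned into nonempty sets $\K_L$ (leaders) and $\K_F$ (followers), together with masses $\mu_k>0$ and positions $u_k\in\mathbb R$ such that
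\begin{equation} \label{eq:mean}
\sum_{k\in\K}\mu_k=1,\qquad\sum_{k\in\K}\mu_ku_k=0 .
\end{equation}
Each $k\in\K_F$ also has a sign $\chi_k\in\{-1,1\}$ and a \emph{ladder} $k^\ast$ with position $u_{k^\ast}=(u_k+\chi_k)/\phi$. Classes and ladders are called \emph{sites}, and the diameter of the set of all their positions is the \emph{width} of the template. When $m=0$, an agent at site $l$ has action $\phi u_l$. We require:
\begin{enumerate}
\item[(T1)] If $k$ is a leader class or a ladder, then $|u_k-\phi u_l|>1$ for every site $l$, including $l=k$.
\item[(T2)] If $k\in\K_F$, then $|u_k-\phi u_l|\ne1$ for every site $l\ne k^\ast$. The set $S_k=\{l\in\K:|u_k-\phi u_l|<1\}$ is nonempty, and $\sum_{l\in S_k}\mu_l(\phi u_l-u_k)=0$.
\end{enumerate}
Put $d_k=\sum_{l\in S_k}\mu_l$. For an integer $p\ge3$, write
\[
\omega=2\pi/p,\qquad\zeta=e^{\iu\omega},\qquad s=\zeta-1 .
\]
The template has \emph{period} $p$ if
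\begin{enumerate}
\item[(T3)] there are $X_k\in\mathbb C$, with $X_k=0$ on $\K_L$, and real gains $\lambda_k>0$, $k\in\K_F$, such that
\end{enumerate}
\begin{align}
\phi\sum_{l\in\K}\mu_lX_l&=\phi+s, \label{eq:mode0}\\
sX_k-\frac{\phi}{d_k}\sum_{l\in S_k}\mu_lX_l&=(\lambda_k-1)(X_k-\psi) \label{eq:modek}
\end{align}
for all $k\in\K_F$. The following additional condition will be used to violate \eqref{eq:S}.
\begin{enumerate}
\item[(T4)] $|\K_L|\ge2$, and some $g\in\K_F$ and $r\in\K_L$ satisfy $\mu_r=\mu_g$, $\phi u_r=\phi u_g+2$, and $\phi X_g=-2\psi$. The point $u_h:=\phi u_g+1$ satisfies $|u_h-\phi u_l|>1$ for all sites $l\ne g,r$, and $|u_l-\phi u_h|>1$ for all sites $l$.
\end{enumerate}

\begin{prop} \label{prop:real}
Fix a template of period $p$. For all sufficiently small $\sigma>0$ and all $n\ge\sigma^{-2}$, there is a nonempty open set of initial conditions in $\mathbb R^{2n}$ whose trajectories, for $\epsilon=1$, have the following properties. All states stay within $O(\sigma)$ of the convex hull of the site positions. The trajectory converges to a solution of minimal period $p$, with $\limsup_t m(t)-\liminf_t m(t)\ge\sigma$. The set $\Theta(t)$ is constant.

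If (T4) holds, there is also such an open set on which $\Theta(t)$ is instead $p$-periodic and nonconstant.
\end{prop}

\begin{proof}
We construct a sequence $\hat\bv$ for Lemma~\ref{lem:shadow}. Constants in $O(\cdot)$ depend only on $\phi$, $p$, the template, and the numbers in (T3), and not on $\sigma$, $n$, or $t$. Note that $1/n\le\sigma^2$.

\textbf{Step 1: the population.} Put $\xi_0(t)=\cos\omega t$ and $\xi_k(t)=\operatorname{Re}(X_k\zeta^t)$ for $k\in\K$. For $k\in\K_F$, let $w_{k,1}<w_{k,2}<\cdots$ be the finitely many distinct values of
\[
w_k(t)=\chi_k\big(\xi_k(t)-\psi\xi_0(t)\big).
\]
For each consecutive pair of values, let $\tau_{k,j}=(w_{k,j}+w_{k,j+1})/2$, and give the ladder $k^\ast$ a \emph{rung} consisting of
\[
\lfloor\sigma n\,d_k\lambda_k(w_{k,j+1}-w_{k,j})\rfloor
\]
agents. This leaves $n'=n(1+O(\sigma))$ agents. Distribute them so that class $k$ has $\mu_kn'+O(1)$ members.

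\textbf{Step 2: the reference sequence.} Let $c_0$ and $c_k$, $k\in\K$, be real offsets independent of $\sigma$ and $n$, to be chosen in Step~4. Define
\[
\hat m(t)=\sigma(\xi_0(t)+c_0),\qquad
\hat x_i(t)=u_k+\sigma(\xi_k(t)+c_k)
\]
for $i$ in class $k$. Give the agents in rung $j$ of $k^\ast$ the constant opinion
\[
u_{k^\ast}+\frac\sigma\phi\big(c_k-\psi c_0+\chi_k\tau_{k,j}\big).
\]
The action of this rung minus the opinion of class $k$ is then exactly
\begin{equation} \label{eq:rung}
\chi_k\big[1+\sigma(\tau_{k,j}-w_k(t))\big].
\end{equation}
For small $\sigma$, class $k$ thus observes the rung if and only if $w_k(t)>\tau_{k,j}$. In total, it observes
\begin{equation} \label{eq:count}
\sigma n\,d_k\lambda_k\big(w_k(t)-w_{k,1}\big)+O(1)
\end{equation}
agents of its own ladder. All other neighbor relations are fixed by the strict inequalities in (T1) and (T2). Agents in leader classes and ladders are always isolated. An agent of class $k\in\K_F$ observes all other members of the classes in $S_k$, all members of the ladders $l^\ast\ne k^\ast$ with $|u_k-\phi u_{l^\ast}|<1$, and no one else outside $k^\ast$. Since $w_k(t)\neq\tau_{k,j}$, there is a constant $\gamma>0$ with
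\begin{equation} \label{eq:margin}
\big||\hat x_i(t)-\hat y_j(t)|-1\big|\ge\gamma\sigma\quad\text{for all $t$ and $i\ne j$}.
\end{equation}

\textbf{Step 3: one update.} Let $i$ belong to $k\in\K_F$, and suppress the argument $t$. Rule \eqref{eq:x} sends its opinion to
\begin{equation} \label{eq:frac}
u_k+\frac{(\hat x_i-u_k)+\sum_{j\in\hat\N_i}(\hat y_j-u_k)}{|\hat\N_i|+1}.
\end{equation}
The denominator is $n(d_k+O(\sigma))$. Up to errors $O(\sigma^2n)$, the numerator has three parts. The classes in $S_k$ contribute
\[
\sigma n\sum_{l\in S_k}\mu_l\big[\phi(\xi_l+c_l)+\psi(\xi_0+c_0)\big],
\]
because the terms $n'\mu_l(\phi u_l-u_k)$ cancel by (T2). By \eqref{eq:count}, the ladder $k^\ast$ contributes
\[
\sigma n\,d_k\lambda_k\big(\xi_k-\psi\xi_0-\chi_kw_{k,1}\big).
\]
Each other observed ladder $l^\ast$ contributes $\sigma nQ_l(\phi u_{l^\ast}-u_k)$, where $Q_l=d_l\lambda_l(\max_tw_l(t)-w_{l,1})$.

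Multiplying \eqref{eq:modek} by $\zeta^t$ and taking real parts gives
\[
\xi_k(t+1)=\psi\xi_0+\frac\phi{d_k}\sum_{l\in S_k}\mu_l\xi_l+\lambda_k(\xi_k-\psi\xi_0).
\]
Hence, up to $O(\sigma^2)$, the value \eqref{eq:frac} equals
\[
u_k+\sigma\Big[\xi_k(t+1)+\psi c_0+\frac\phi{d_k}\sum_{l\in S_k}\mu_lc_l+\beta_k\Big],
\]
where $\beta_k$ does not depend on $t$, $\sigma$, $n$, or the offsets. Likewise, by \eqref{eq:mean} and \eqref{eq:mode0}, rule \eqref{eq:m} sends $\hat m$ to
\[
\sigma\Big[\xi_0(t+1)+\psi c_0+\phi\sum_{l\in\K}\mu_lc_l+\beta_0\Big]+O(\sigma^2),
\]
where $\beta_0=\phi\sum_{l\in\K_F}Q_lu_{l^\ast}$.

\textbf{Step 4: the offsets.} Set $c_l=0$ on $\K_L$, and solve
\begin{equation} \label{eq:c}
\begin{aligned}
c_k&=\psi c_0+\frac\phi{d_k}\sum_{l\in S_k}\mu_lc_l+\beta_k,\quad k\in\K_F,\\
c_0&=\psi c_0+\phi\sum_{l\in\K}\mu_lc_l+\beta_0 .
\end{aligned}
\end{equation}
This square system is nonsingular. Indeed, take a solution of the homogeneous system and put $\bar c=\max_{k\in\K_F}|c_k|$. The first line gives $\bar c\le|c_0|$. The second gives $|c_0|\le\bar c\sum_{k\in\K_F}\mu_k$, and this sum of masses is less than one. Thus $\bar c=c_0=0$.

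With these offsets, condition (ii) of Lemma~\ref{lem:shadow} holds with $\eta$ a constant multiple of $\sigma^2$. Condition (i) holds with $\ell=\frac12\sum_{k\in\K_L}\mu_k$, so $C$ is independent of $\sigma$ and $n$. By \eqref{eq:margin}, condition (iii) holds for small $\sigma$. The lemma gives an open set of trajectories that converge to $p$-periodic solutions, have constant $\Theta(t)$, and satisfy
\[
m(t)=\sigma(\cos\omega t+c_0)+O(\sigma^2).
\]
Over one period, $\cos\omega t$ has a unique maximum and a range of at least $3/2$. This gives the minimal period and the amplitude bound. By \eqref{eq:mean}, the convex hull of the site positions contains $0$, and hence all points $\phi u_l$. So all states stay within $O(\sigma)$ of it.

\textbf{Step 5: an intermittent agent.} Assume (T4). Choose $\tau\in(0,1)$ different from all values of $\xi_0$. In Step~1, keep one agent $h$ out of the classes. In Step~4, replace $c_r=0$ by
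\[
c_r=c_g-2\psi\tau/\phi .
\]
The system \eqref{eq:c} remains nonsingular by the same argument: its homogeneous version has $c_r=c_g$, and $\mu_r+\sum_{k\in\K_F}\mu_k<1$ because $|\K_L|\ge2$. Give $h$ the constant opinion
\[
\hat x_h=u_h+\sigma(\phi c_g+\psi c_0-\psi\tau).
\]
Since $\phi\xi_g=-2\psi\xi_0$, the actions of the classes $g$ and $r$ are, respectively,
\[
\hat x_h\mp\big[1+\sigma\psi(\xi_0(t)-\tau)\big].
\]
By (T4), agent $h$ observes no other site and is observed by no one. It is therefore isolated when $\xi_0(t)>\tau$, and it observes both classes when $\xi_0(t)<\tau$. Both cases occur in every period. The two classes differ in size by $O(1)$, so an update changes $\hat x_h$ by $O(1/n)$. The effect of $h$ on \eqref{eq:m} is also $O(1/n)$. Thus $\eta=O(\sigma^2)$ is still admissible, and \eqref{eq:margin} holds with a smaller $\gamma$. The point $u_h$ lies between $\phi u_g$ and $\phi u_r$, hence in the hull. Lemma~\ref{lem:shadow} applies as before, and now $\Theta(t)$ is periodic and nonconstant.
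\end{proof}

\subsection{Two Examples}

The first template works for every decision weight.

\begin{prop} \label{prop:ex1}
For every $\phi\in(0,1)$ and every sufficiently large $p$, there is a template of period $p$ that satisfies (T4) and has width less than $8/(\phi^2\psi)$.
\end{prop}

\begin{proof}
Put $G=4/\psi$, $\theta=(1+\phi)/2$, and $F=(G-\theta)/\phi$. Then $\phi G=G-4$ and $F=G+(4-\theta)/\phi>G+3$. Take follower classes $f,g$ with $\chi_f=\chi_g=1$, and leader classes $r,r_1,r_2$. Their positions, and those of the ladders, are as follows.
\begin{center}
\begin{tabular}{c|c|c}
site $k$ & position $u_k$ & action $\phi u_k$\\ \hline
$g$ & $G$ & $G-4$\\
$r$ & $G+2/\phi$ & $G-2$\\
$f$ & $F$ & $G-\theta$\\
$r_1$ & $F+2\theta/\phi$ & $G+\theta$\\
$g^\ast$ & $(G+1)/\phi$ & $G+1$\\
$r_2$ & $F/\phi$ & $F$\\
$f^\ast$ & $(F+1)/\phi$ & $F+1$
\end{tabular}
\end{center}
Both numerical columns are positive and increasing. Add a mirror image $k'$ of each class $k$, with opposite position and sign, and give all ten classes mass $1/10$. Then \eqref{eq:mean} holds. The width is $2(G-\theta+\phi)/\phi^2<8/(\phi^2\psi)$.

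All positions have absolute value at least $G>4$, so the two sides do not observe each other. It suffices to check (T1) and (T2) on the positive side. We have $u_r=F-(2-\theta)/\phi\in(G+2,F-1)$, and no action lies in $(G+1,F)$. The sites $r_1,g^\ast,r_2,f^\ast$ have positions above $F+2$, while the largest action is $F+1$. This proves (T1). Apart from its ladder, $g$ has only the actions $G\pm\theta$ within distance $1$, and $f$ has only the action $F$. Thus $S_g=\{f,r_1\}$, $S_f=\{r_2\}$, and (T2) holds. The inequalities in (T4) follow from the table, since $u_h=G-3$ and $0<\phi u_h<G-3$.

It remains to satisfy (T3) with $X_g=-2\psi/\phi$. Let $\omega\to0$, so that $s=\iu\omega+O(\omega^2)$. For real $\alpha$ in a bounded set, equation \eqref{eq:modek} for $f$ is solved by $\lambda_f=1+\alpha\omega^2>0$ and
\[
X_f=\frac{\psi\alpha\omega^2}{\alpha\omega^2-s}=\iu\psi\alpha\omega+O(\omega^2).
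\]
For $X_g\ne\psi$, equation \eqref{eq:modek} for $g$ reads
\[
\lambda_g=1+R,\qquad R:=\frac{sX_g-\phi X_f/2}{X_g-\psi}.
\]
Suppose that $X_g$ depends continuously on $\alpha$ and equals $Z+O(\omega)$, uniformly for bounded $\alpha$, where $Z\ne\psi$ is a real constant. Then
\[
R=\iu\omega\,\frac{Z-\phi\psi\alpha/2}{Z-\psi}+O(\omega^2).
\]
For small $\omega$, the imaginary part of $R$ has opposite signs at $\alpha=2Z/(\phi\psi)\pm1$, so it vanishes at some $\alpha$ in between. For that $\alpha$, the gain $\lambda_g=1+O(\omega)$ is real and positive.

Apply this first to $(f,g)$ with $X_g=Z=-2\psi/\phi$. With $X_f=O(\omega)$ now fixed, apply it to $(f',g')$ with
\[
X_{g'}=10(1+s/\phi)-X_f-X_g-X_{f'},
\]
for which $Z=10+2\psi/\phi$. This choice of $X_{g'}$ is exactly \eqref{eq:mode0}.
\end{proof}

The second template is nearly as narrow as Proposition~\ref{prop:conv} allows when $\phi$ is small.

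\begin{prop} \label{prop:ex2}
Let $0<\phi\le1/4$. For every sufficiently large $p$ there is a template of period $p$, and its width tends to $5+1/\phi$ as $p\to\infty$.
\end{prop}

\begin{proof}
Put
\[
E=1+3\phi,\quad d=\Big(1+\frac{2\phi}E\Big)^{-1/2},\quad G=-\frac{E(1-d)}d .
\]
Since $0<1/d-1<\phi/E$, we have $-\phi<G<0$. Take follower classes $f,g$ with $u_f=E$, $\chi_f=-1$, $u_g=G$, and $\chi_g=1$. Take leader classes $r_+$ and $r_-$ at $E/\phi$ and $-D$, with masses $\mu_+=1-d$ and $\mu_-=d-\mu_f-\mu_g$. We now determine $\mu_f$, $\mu_g$, and $D$.

Set $\lambda_f=1+\omega$, $\lambda_g=\psi$, and
\[
X_f=\frac{\psi\omega}{\omega-s},\qquad X_g=\frac1d+\frac{\phi\psi}{\phi+s}.
\]
As $\omega\to0$, we have $X_f\to\psi(1+\iu)/2$ and $X_g\to1/d+\psi$. These limits are linearly independent over $\mathbb R$. For small $\omega$, there are thus unique real $\mu_f,\mu_g$ with
\begin{equation} \label{eq:masses}
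\mu_fX_f+\mu_gX_g=1+s/\phi ,
\end{equation}
which is \eqref{eq:mode0}. Their limits are
\[
\mu_f\to0,\qquad\mu_g\to\frac d{1+d\psi},\qquad\mu_-\to\frac{d^2\psi}{1+d\psi}.
\]
The imaginary parts of $X_f$ and $s$ are positive, and that of $X_g$ is negative. Hence \eqref{eq:masses} gives $\mu_f>0$, and all masses are positive for small $\omega$. Define $D$ by \eqref{eq:mean}, that is,
\[
\mu_-D=(1-d)E/\phi+\mu_fE+\mu_gG .
\]
The right-hand side tends to
\[
(1-d)E\Big(\frac1\phi-\frac1{1+d\psi}\Big)=\frac{E\psi(1-d^2)}{\phi(1+d\psi)} .
\]
Therefore $D\to E(d^{-2}-1)/\phi=2$, and we may assume $3/2<D<3$.

The actions of $r_-,g,f,f^\ast,g^\ast,r_+$ are, in this order,
\[
-\phi D<\phi G<\phi E<3\phi<G+1<E,
\]
where we used $3\phi\le1-\phi<G+1$. They lie in $(-3/4,7/4]$. The sites $f^\ast,g^\ast,r_+$ have positions at least $3$, and $r_-$ lies below the smallest action by $\psi D>1$. This proves (T1). The confidence intervals of $g$ and $f$ are $[G-1,G+1]$ and $[3\phi,E+1]$. In each case, only the action of the class's own ladder lies at an endpoint. Thus $S_f=\{r_+\}$, $S_g=\{r_-,g,f\}$, and $d_g=d$. The balance condition in (T2) holds for $f$ because the action of $r_+$ is $E$. It holds for $g$ because, by \eqref{eq:mean},
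\[
\phi\sum_{l\in S_g}\mu_lu_l=-(1-d)E=dG .
\]

By \eqref{eq:mode0}, the equations \eqref{eq:modek} reduce to
\[
sX_f=\omega(X_f-\psi),\qquad sX_g-\frac{\phi+s}d=-\phi(X_g-\psi),
\]
and both hold by the choice of $X_f$ and $X_g$. The width is $D+E/\phi\to5+1/\phi$.
\end{proof}

Returning to the unit interval, we obtain the second main result.

\begin{thm} \label{thm:osc}
Let $\phi\in(0,1)$ and $\epsilon>0$ satisfy at least one of the following:
\begin{enumerate}
\item[(a)] $\epsilon\le\phi^2(1-\phi)/8$;
\item[(b)] $\phi\le1/4$ and $\epsilon<\phi/(1+5\phi)$.
\end{enumerate}
For every sufficiently large $p$ there are $\kappa>0$ and $n_0$ with the following property. For every $n\ge n_0$, there is a nonempty open set of initial conditions in $[0,1]^{2n}$ on which \eqref{eq:S} holds, but each trajectory converges to a solution of minimal period $p$ and satisfies
\[
\limsup_{t\to\infty}y_\avg(t)-\liminf_{t\to\infty}y_\avg(t)\ge\kappa .
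\]
Under (a), there is a second nonempty open set with the same oscillation properties on which \eqref{eq:S} fails, that is, the SCCs of $\mathcal G(P(t))$ change infinitely often.
\end{thm}

\begin{proof}
For large $p$, Proposition~\ref{prop:ex1} in case (a), or Proposition~\ref{prop:ex2} in case (b), gives a template of period $p$ and width less than $1/\epsilon$. Fix $\sigma$ so small that Proposition~\ref{prop:real} applies and its trajectories lie in the interior of a fixed interval of length $1/\epsilon$. Map this interval affinely onto $[0,1]$, which turns the threshold $1$ into $\epsilon$. Since $y_\avg(t)=m(t+1)$, the claims hold with $\kappa=\epsilon\sigma$ and $n_0=\lceil\sigma^{-2}\rceil$.
\end{proof}

\begin{cor}
Let $\epsilon_c(\phi)$ be the supremum of all $\epsilon$ for which, for some $n$, some trajectory in $[0,1]^{2n}$ does not converge. For $0<\phi\le1/4$,
\[
\frac{\phi}{1+5\phi}\le\epsilon_c(\phi)\le\phi .
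\]
\end{cor}

\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:osc}.
\end{proof}

\begin{rem}
\upshape The amplitude $\kappa$ does not decrease as $n$ grows. Since the sets of initial conditions are open, they have positive probability under any distribution with positive density on $[0,1]^{2n}$. On the other hand, the periods and populations in our construction are large, and we have not optimized them. The examples also have $\mathbf y(0)\ne\mathbf x(0)$, as the model and \cite[Theorem~3]{source} allow. They are therefore consistent with the simulations in \cite{source}, which use ten agents and $\mathbf y(0)=\mathbf x(0)$.
\end{rem}

\section{Conclusions and Future Work} \label{sec6}

For $\phi\in(0,1)$ and $\epsilon>0$, we proved that every trajectory of the opinion--action coevolution model either reaches consensus or is contained, after finitely many steps, between two frozen opinions. No stabilization of the interaction digraph is needed, and for small $\epsilon$ and large populations such stabilization can fail. For three or more agents, the threshold for guaranteed consensus is exactly $\epsilon=1/2$. The threshold for guaranteed convergence, over all population sizes, is $\phi+O(\phi^2)$ as $\phi\to0$. It remains open to determine the latter threshold exactly, to find the smallest population that can oscillate, and to decide whether oscillations can start from $\mathbf y(0)=\mathbf x(0)$.

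\end{document}
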